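# AMH: Online Variance Minimization against Adaptive Adversaries in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce anchored Matrix Hedge (AMH), a method for online variance minimization with dense $d\times d$ loss matrices chosen by an adaptive adversary. Hazan, Kale and Warmuth (2010) asked whether the regret of Matrix Hedge can be attained in $O(d^2)$ time per trial. Against adaptive adversaries, the fastest known methods take $\widetilde O(\min\{T^{1/4}d^2,d^\omega\})$ time per trial over $T$ trials, where $\omega$ is the exponent of matrix multiplication. We remove this overhead whenever $T\ge\log^{17}d$, in two settings. (i) Given the horizon, AMH has the minimax regret $O(\sqrt{T\log d})$ and performs $O(d^2)$ arithmetic operations in every trial. (ii) Given a bound $\widehat L$ on the loss of the best direction, AMH has the Matrix Hedge regret $O(\sqrt{\widehat L\log d}+\log d)$ at an amortized cost of $O(d^2)$ operations per trial. Both guarantees hold with high probability. The method prepares self-normalized Gaussian vectors in batches by fast matrix multiplication, corrects each one for the losses that arrive in the meantime, and uses it only once.

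## 1 Introduction

Online variance minimization is the matrix analogue of prediction with expert advice. It underlies online principal component analysis and multiplicative-weights solvers for semidefinite programs. In trial $t=1,\dots,T$, a learner draws a unit vector $w_t\in\mathbb R^d$ while an adversary picks a symmetric matrix $0\preceq L_t\preceq I$. The learner then sees $L_t$ and pays $\ell_t:=w_t^\top L_tw_t$. The goal is a small regret
$$\mathrm{Reg}:=\sum_{t=1}^T\ell_t-L^*,\qquad L^*:=\lambda_{\min}\Big(\sum_{t=1}^TL_t\Big).$$

This paper concerns *adaptive* adversaries, for which $L_t$ is any randomized function of $w_1,\dots,w_{t-1}$. This model is needed whenever the losses respond to the learner, as they do in games and primal-dual methods. The adversary knows the algorithm but not its current draw. Otherwise the choice $L_t=w_tw_t^\top$ would force linear regret.

Matrix Hedge (Tsuda et al., 2005; Warmuth and Kuzmin, 2006; Arora and Kale, 2007) samples from the density matrix proportional to $\exp(-\eta\sum_{s<t}L_s)$. If $L^*\le\widehat L$, its regret is $O(\sqrt{\widehat L\log d}+\log d)$, which is the optimal order. It computes a matrix exponential in every trial, although reading $L_t$ takes only $d^2$ operations. Hazan et al. (2010) asked whether the same regret is possible at cost $O(d^2)$.

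Existing fast methods are of two kinds. Those of the first kind draw a new vector in each trial. They withstand adaptive adversaries, but spend about $T^{1/4}$ matrix-vector products on each draw. Those of the second kind update a single vector with one product per trial. Their next play is predictable from the last, so their guarantees require an *oblivious* adversary, who fixes all losses in advance.

We show that a new draw in every trial is compatible with cost $O(d^2)$. Drawing $m$ vectors from one distribution is much cheaper than making $m$ separate draws, because the work can be arranged as matrix multiplication. The obstacle is that the batch is out of date by the time it is used. We prove that cheap corrections recover the regret lost in this way. Table 1 summarizes the results.

**Table 1.** Regret and cost for dense losses, at constant confidence and up to constant factors. The last two rows assume $T\ge\log^{17}d$.

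| method | adversary | regret | operations per trial |
|---|---|---|---|
| Matrix Hedge | adaptive | $\sqrt{\widehat L\log d}+\log d$ | $\widetilde O(d^\omega)$ |
| Allen-Zhu and Li (2017) | adaptive | $\widetilde O(\sqrt T)$ | $\widetilde O(T^{1/4}d^2)$ |
| Carmon et al. (2019) | adaptive | $\sqrt{T\log d}$ | $\widetilde O(T^{1/4}d^2)$ |
| Buzaglo et al. (2026) | oblivious | $\sqrt{T\log d\log T}$ | $d^2$ |
| Theorem 3.1 | adaptive | $\sqrt{T\log d}$ | $d^2$, worst case |
| Corollary 4.1 | adaptive | $\sqrt{\widehat L\log d}+\log d$ | $d^2$, amortized |

These are statements about arithmetic complexity. They rely on $\omega<5/2$, and we make no claim of practical speed. Like the other fast methods in the table, AMH samples its play without writing down the underlying density matrix.

### 1.1 Related Works

Perturbed-leader methods avoid the matrix exponential, but their regret grows polynomially with $d$ (Garber et al., 2015). Allen-Zhu and Li (2017) obtained nearly optimal regret from a sketch of rank three. The closest work is that of Carmon et al. (2019), who play the normalization of $\exp(-\frac\eta2\sum_{s<t}L_s)u$ for a random $u$, using $\widetilde O(\sqrt{\eta T})$ products per trial. We use their sampling distribution and their potential. For oblivious adversaries, Buzaglo et al. (2026) showed that Oja's algorithm with a random step size is nearly optimal. Their method needs only linear memory, which ours does not achieve.

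Several of our tools are classical. Section 3 pays for stale information with a negative quadratic term, as in analyses of optimistic mirror descent (Rakhlin and Sridharan, 2013). Section 4 uses implicit online updates (Kulis and Bartlett, 2010), the three-point inequality (Chen and Teboulle, 1993), a relative error criterion for proximal steps (Rockafellar, 1976), and the binary schedule of Bentley and Saxe (1980). Block Krylov methods have previously been combined with fast matrix multiplication to solve linear systems (Peng and Vempala, 2021).

### 1.2 Notation

We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the trace norm by $\|\cdot\|_1$. The *spread* of a symmetric matrix is $\lambda_{\max}-\lambda_{\min}$. For a density matrix $\rho$ (positive semidefinite with trace one) and a symmetric $X$, let
$$V_\rho(X):=\langle\rho,X^2\rangle-\langle\rho,X\rangle^2=\min_{c\in\mathbb R}\langle\rho,(X-cI)^2\rangle .$$
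This is a nonnegative quadratic form in $X$. Throughout, $d\ge2$, $\delta\in(0,1)$, and
$$\Lambda_0:=\log(8d/\delta),\qquad\Lambda:=\Lambda_0+\log T,\qquad\varepsilon:=e^{-2\Lambda}\le1/(256T^2).$$
Constants in $O(\cdot)$ and $\lesssim$ are absolute. Real arithmetic operations, elementary scalar functions, and scalar Gaussian or uniform draws have unit cost.

### 1.3 Paper Organization

Section 2 describes the random vectors that we use and the cost of drawing them. Section 3 treats the horizon setting, and Section 4 the small-loss setting. All proofs are in the appendix.

## 2 Background

### 2.1 Batched Products

Two $m\times m$ matrices can be multiplied in $O(m^{19/8})$ operations, since $\omega<2.373$ (Le Gall, 2014). Tiling gives the following bound:
$$\text{for }m\le2d,\text{ a }d\times d\text{ matrix can be applied to }m\text{ vectors in }O(d^2m^{3/8})\text{ operations.}\tag{2.1}$$

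### 2.2 Self-Normalized Gaussian Vectors

Let $u$ be uniform on the unit sphere. For symmetric $H$, define
$$K(H):=\mathbb E\,\frac{e^{H/2}uu^\top e^{H/2}}{u^\top e^Hu},\qquad\Phi(H):=\mathbb E\log(u^\top e^Hu).$$
The density matrix $K(H)$ is the multivariate Kendall's tau matrix of $N(0,e^H)$. In general it differs from $e^H/\mathrm{Tr}\,e^H$. If $H$ has eigenvalues $h_1,\dots,h_d$, then $K(H)$ is diagonal in an eigenbasis of $H$, with entries
$$\mathbb E\,\frac{e^{h_j}u_j^2}{\sum_ie^{h_i}u_i^2},\qquad j=1,\dots,d\tag{2.2}$$
(Marden, 1999; Han and Liu, 2018, Proposition 2.1).

**Proposition 2.1.** Let $H,X,Y$ be symmetric and let $K=K(H)$.

(i) $\Phi(0)=0$ and $\Phi(H)\ge\lambda_{\max}(H)-\log(4d)$.

(ii) $\langle K,X\rangle\le\Phi(H+X)-\Phi(H)\le\log\langle K,e^X\rangle$.

(iii) If $X$ and $Y$ have spread at most $1/2$, then
$$\langle K(H+X),Y\rangle\le\Phi(H+X+Y)-\Phi(H+X)\le\langle K,Y\rangle+2V_K(X)+2V_K(Y).$$

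Part (i) and the lower bound in (ii) are due to Carmon et al. (2019). The upper bound in (ii) is a Golden–Thompson inequality for $K$. It holds for $X$ of any size, which Section 4 requires.

### 2.3 Anchors

We call the approximate self-normalized draws in the next proposition *anchors*.

**Proposition 2.2.** Let $S=L_1+\dots+L_t$ and $\eta\le1$, and suppose $t-\lambda_{\min}(S)\le\Delta\le T$. Put
$$q:=\Big\lceil10\sqrt{\Lambda(\Lambda+\eta\Delta/2)}\Big\rceil .$$
A randomized set-up of cost $O(d^2q\Lambda)$ yields a sampler of i.i.d. unit vectors $a$ with the following properties.

(i) With probability at least $1-\varepsilon$ over the set-up, $\rho:=\mathbb E\,aa^\top$ satisfies $\|\rho-K(-\eta S)\|_1\le\varepsilon$. We then say that the set-up *succeeds*.

(ii) A batch of $m\le2d$ anchors costs $O(d^2qm^{3/8})$. Alternatively, after a one-time cost of $O(d^{19/8}q)$, each anchor costs $O(d^2)$.

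The choice $\Delta=T$ is always allowed.

## 3 AMH: Horizon Setting

Divide the trials into epochs of length $D$, and let $\eta:=1/(32D)$. Let $S_k$ be the sum of the loss matrices in the first $k$ epochs, with $S_{-1}=S_0=0$. For a $d\times d$ matrix $B$, write $\bar B:=\mathrm{diag}(B,B)$.

---

**Algorithm 1.** Epoch $k$ uses $2D$ anchors for $S_{k-2}$, with $\Delta=T$. For $k\le2$ these are uniform unit vectors, drawn when needed. For $k\ge3$, the work of preparing them is spread evenly over epoch $k-1$. In the $i$-th trial of an epoch:

1. Stack two unused anchors into $x:=(a,a')/\sqrt2\in\mathbb R^{2d}$.
2. With $B_{<i}$ the sum of the earlier loss matrices of this epoch, compute
$$y=(y^{(1)},y^{(2)}):=x-\frac1{D+i}(I-xx^\top)\bar B_{<i}\,x .$$
3. Play $y^{(r)}/\|y^{(r)}\|$ with probability $\|y^{(r)}\|^2/\|y\|^2$, for $r=1,2$.

---

The step size $1/(D+i)$ is at least $16\eta$, so the algorithm overreacts to recent losses. This earns a surplus proportional to the variance of the epoch's total loss matrix. The surplus pays for the absence of that matrix from the anchors of the next epoch.

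**Theorem 3.1.** Let $D=\lceil\max\{\sqrt{T/\Lambda_0},\Lambda^8\}\rceil$. Algorithm 1 performs $O(d^2)$ operations in every trial. Against any adaptive adversary, with probability at least $1-\delta$,
$$\mathrm{Reg}\le32D\log(4d)+\tfrac12\lceil T/D\rceil+\sqrt{T\Lambda_0/2}=O\big(\sqrt{T\Lambda_0}+\Lambda_0^9\big).$$

**Remark 3.2.** For $T\ge\Lambda_0^{17}$ the bound is $O(\sqrt{T\Lambda_0})$. At constant confidence this is the minimax order, even for diagonal losses and unlimited computation.

## 4 AMH: Small-Loss Setting

When $\widehat L$ is small, $\eta$ must be large, possibly constant. Epochs of length $1/\eta$ are then too short to pay for their anchors. We instead let an epoch continue until the learner's loss in it is of order $1/\eta$. The accumulated loss matrix can now have a very large norm, so a linear correction no longer suffices.

### 4.1 Dyadic Corrections

Let $\mu:=1/\eta\ge400$. Consider records $(B_i,b_i)$, $i=1,\dots,m$, with $0\preceq B_i\preceq I$ and $0\le b_i\le1$. Put
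$$G_i:=B_i-b_iI,\qquad c_s:=b_1+\dots+b_s,\qquad\mu_j:=\mu(1-2^{-j-1}),$$
and assume $c_m\le\mu/200$. For an interval $J$ of indices, $B_J$, $G_J$ and $b_J$ denote sums over $J$.

For $s\ge1$, let $2^j$ be the largest power of two dividing $s$. We call $j=j(s)$ the *level* of $s$. Define
$$J_s:=(s-2^j,s],\qquad\nu_s:=\mu_{j+1}-c_{s-2^j},\qquad\kappa_s:=\mu_{j+1}-c_s,$$
$$Q_s:=\nu_sI+G_{J_s}=\kappa_sI+B_{J_s}.$$
Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, let $n_j:=\lceil(j+3)2^{j/2}\rceil$, and set
$$\pi_s(z):=\frac{\mathsf T_{n_j}\big(1+2^{1-j}(\kappa_s-z)\big)}{\mathsf T_{n_j}\big(1+2^{1-j}\kappa_s\big)},\qquad R_s:=\nu_sQ_s^{-1}+\pi_s(Q_s)\big(I-\nu_sQ_s^{-1}\big).$$
Since $\pi_s(0)=1$, the matrix $R_s$ is a polynomial in $Q_s$. Indeed, $R_sx$ is the result of $n_j$ steps of Chebyshev iteration for $Q_sy=\nu_sx$, started at $x$. The correction matrices are
$$M_0:=I,\qquad M_s:=R_sM_{s-2^{j(s)}}.$$
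Thus $M_s$ depends only on the first $s$ records. The next theorem is deterministic.

**Theorem 4.1.** Let $B=\sum_{i\le m}B_i$ and $G=B-c_mI$. Then
$$\sum_{i=1}^mM_{i-1}^\top\big(G_i-3\eta G_i^2\big)M_{i-1}\preceq\mu\big(I-e^{-\eta G}\big),\tag{4.1}$$
and for $0\le s\le m$,
$$\tfrac38I-8\big(I-e^{-\eta B}\big)\preceq M_s^\top M_s\preceq2I.\tag{4.2}$$

### 4.2 The Algorithm

The learner uses rejection sampling to draw from the density matrix proportional to $M_s\rho M_s^\top$. A rejected attempt is entered as a zero record, so each record uses exactly one anchor.

---

**Algorithm 2.** The parameters are $\eta\le1/400$ and $\Delta\le T$. At the start of an epoch, set up the sampler for the sum $S$ of all past loss matrices and clear the records. For attempts $s=1,2,\dots$:

1. Let $y_s:=M_{s-1}a_s$, where $a_s$ is an unused anchor.
2. With probability $\|y_s\|^2/2$, *accept*: play $w_t=y_s/\|y_s\|$ in the pending trial $t$ and record $(B_s,b_s):=(L_t,\ell_t)$. Otherwise record $(0,0)$ and leave the trial pending.
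3. Stop if trial $T$ has been played. Otherwise, with $A_s$ the number of acceptances in this epoch, start a new epoch if
   - (a) $c_s\ge\mu/400$, or
   - (b) $s\ge16(A_s+2\Lambda)$.

---

Rule (a) ensures that $c_s\le\mu/400+1\le\mu/200$. Hence Theorem 4.1 applies, and the probability in step 2 is at most one. Appendix A.3.3 shows how to compute the vectors $y_s$ in batches.

**Theorem 4.2.** Suppose an adaptive adversary always satisfies $T-L^*\le\Delta$, which is automatic for $\Delta=T$.

(i) With probability at least $1-\delta/2$,
$$\mathrm{Reg}\le4\Lambda_0/\eta+28\eta\min\{L^*,T-L^*\}.$$
Moreover, $\mathbb E\,\mathrm{Reg}\le5\Lambda_0/\eta+28\eta\,\mathbb E\min\{L^*,T-L^*\}$.

(ii) With probability at least $1-\delta/(2T)$, there are $N=O(\eta L^*+\Lambda)$ epochs, and the total number of operations is
$$O\big(d^2\,(T+q\Lambda N+qN^{5/8}T^{3/8})\big).\tag{4.3}$$

In the two corollaries below, the algorithm plays a fixed vector once it has used up the stated number of operations. The cost bounds therefore hold in every run.

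**Corollary 4.1.** Suppose $L^*\le\widehat L\le T$. Take $\Delta=T$ and $\eta=\min\{1/400,(\Lambda_0/\widehat L)^{1/2}\}$. Algorithm 2 uses $O(d^2(T+\Lambda_0^{17}))$ operations in total. In expectation, and with probability at least $1-\delta$,
$$\mathrm{Reg}=O\Big(\sqrt{\widehat L\Lambda_0}+\Lambda_0\Big).$$

Taking $\delta=1/2$ gives expected regret $O(\sqrt{\widehat L\log d}+\log d)$. The same algorithm covers the online eigenvector problem, in which the learner maximizes gains.

**Corollary 4.2.** Let $L_t=I-C_t$, where $\lambda_{\max}(\sum_tC_t)\le\Delta\le T$. Take $\eta=\min\{\Lambda^{-8},(\Lambda_0/\Delta)^{1/2}\}$. Algorithm 2 uses $O(d^2(T+\Lambda_0^5))$ operations in total. With probability at least $1-\delta$,
$$\lambda_{\max}\Big(\sum_tC_t\Big)-\sum_tw_t^\top C_tw_t=O\big(\sqrt{\Delta\Lambda_0}+\Lambda^9\big).$$

**Remark 4.3.** A correction at level $j$ has degree about $2^{j/2}$ and acts on $2^j$ vectors. Up to factors polynomial in $j$, its cost per vector is about $d^22^{j(\omega-5/2)}$. This explains the requirement $\omega<5/2$. We do not know whether the small-loss bound is attainable at a worst-case cost of $O(d^2)$ in each trial, or whether the additive polylogarithmic terms can be removed.

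## A Proofs

### A.1 Proofs of Results in Section 2

*Proof of Proposition 2.1.* Let $F(h):=\mathbb E\log\sum_ie^{h_i}u_i^2$. This function is convex and symmetric, so it is monotone under majorization. By rotation invariance, $\Phi(H)=F(\lambda(H))$, where $\lambda(H)$ is the vector of eigenvalues.

For (i), keep only the term with the largest $h_i$. With $\psi$ the digamma function, $\mathbb E\log u_1^2=\psi(1/2)-\psi(d/2)\ge\psi(1/2)-\log(d/2)\ge-\log(4d)$.

For the lower bound in (ii), work in a basis where $H=\mathrm{diag}(h)$. The diagonal of a symmetric matrix is majorized by its eigenvalues. Therefore
$$\Phi(H+X)\ge F\big(h+(X_{jj})_j\big)\ge F(h)+\sum_j\partial_jF(h)X_{jj}.$$
The derivative $\partial_jF(h)$ equals (2.2), so the last sum is $\langle K,X\rangle$.

For the upper bound we use the majorization form of the Golden–Thompson inequality (Bhatia, 1997, Section IX.3). It states that $\lambda(H+X)$ is majorized by $\log\lambda(e^{H/2}e^Xe^{H/2})$. With $a:=e^{H/2}u/\|e^{H/2}u\|$, it gives
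$$\Phi(H+X)\le\mathbb E\log\big(u^\top e^{H/2}e^Xe^{H/2}u\big)=\Phi(H)+\mathbb E\log\big(a^\top e^Xa\big).$$
By Jensen's inequality the last term is at most $\log\langle K,e^X\rangle$.

The first inequality in (iii) is (ii) at the point $H+X$. For the second, note that $X+Y-\langle K,X+Y\rangle I$ has spectrum in $[-1,1]$, where $e^z\le1+z+z^2$. Hence (ii) gives
$$\Phi(H+X+Y)-\Phi(H)\le\langle K,X+Y\rangle+V_K(X+Y).$$
Subtract $\Phi(H+X)-\Phi(H)\ge\langle K,X\rangle$ and use $V_K(X+Y)\le2V_K(X)+2V_K(Y)$. ∎

*Proof of Proposition 2.2.* Let $A:=tI-S$. Then $0\preceq A\preceq\Delta I$ and $K(-\eta S)=K(\eta A)$. We first find $\sigma$ with
$$\lambda_{\max}(A)\le\sigma\le\lambda_{\max}(A)+2\Lambda/\eta.\tag{A.1}$$
If $\eta\Delta\le2\Lambda$, take $\sigma=\Delta$. Otherwise run $q$ Lanczos steps on $A+I$, whose norm is at most $2\Delta$, from a uniform unit vector.

For a positive definite matrix, the largest Ritz value never exceeds the largest eigenvalue. Its relative error exceeds $\zeta$ with probability at most $1.648\sqrt d\,e^{-\sqrt\zeta(2q-1)}$ (Kuczyński and Woźniakowski, 1992, Theorem 4.2). For $\zeta=\Lambda/(4\eta\Delta)$, this probability is at most $1.648\sqrt d\,e^{-3\Lambda}\le\varepsilon$. Outside this event the absolute error is at most $\Lambda/(2\eta)$. Bisection on the tridiagonal Lanczos matrix finds an upper bound within $\Lambda/(2\eta)$ of the Ritz value in $O(q\Lambda)$ operations. Adding $\Lambda/(2\eta)-1$ to this bound gives (A.1).

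Under (A.1), the matrix $A_\sigma:=\eta(\sigma I-A)/2$ has spectrum in $[0,\Gamma]$, where $\Gamma:=\Lambda+\eta\Delta/2$. Its smallest eigenvalue is at most $\Lambda$. Let $p$ be the Chebyshev interpolant of degree $q$ of $e^{-z}$ on $[0,\Gamma]$. The FFT gives its coefficients in $O(q\log q)=O(q\Lambda)$ operations.

If a function is analytic and bounded by $M$ in the Bernstein ellipse with parameter $e^\tau$, its interpolation error is at most $4Me^{-q\tau}/(e^\tau-1)$ (Trefethen, 2013, Theorem 8.2). Take $\tau=\sqrt{\Lambda/\Gamma}\in[e^{-\Lambda/2},1]$. Then $M=e^{\Gamma(\cosh\tau-1)/2}\le e^{\Lambda/2}$ and $q\tau\ge10\Lambda$, so the error is at most $e^{-8\Lambda}$.

An anchor is $a:=p(A_\sigma)u/\|p(A_\sigma)u\|$, or a fixed unit vector if the denominator vanishes. Compare it with $a^\circ:=e^{-A_\sigma}u/\|e^{-A_\sigma}u\|$, whose second moment is $K(\eta A)$. Except with probability $\sqrt d\,e^{-4\Lambda}$, the component of $u$ along a top eigenvector of $A$ has magnitude at least $e^{-4\Lambda}$. In that case $\|e^{-A_\sigma}u\|\ge e^{-5\Lambda}$, and so $\|a-a^\circ\|\le2e^{-3\Lambda}$. Hence
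$$\|\rho-K(\eta A)\|_1\le4e^{-3\Lambda}+2\sqrt d\,e^{-4\Lambda}\le\varepsilon .$$

For (ii), run the Chebyshev recurrence on the whole batch and apply (2.1). Running it on the identity matrix produces $p(A_\sigma)$ in $O(d^{19/8}q)$ operations. ∎

### A.2 Proof of Theorem 3.1

Pad the last epoch with zero matrices, and let $N=\lceil T/D\rceil$. Let $m_t$ be the conditional mean of $\ell_t$ given the past trials, the set-ups so far, and $L_t$. The random vectors $u$ behind unused anchors have affected no play, so they are independent of this information. Consequently $m_t$ is the integral of $y^\top\bar L_ty/\|y\|^2$ over $x$, with the realized loss matrices held fixed. We may therefore use a single integration variable $x$ for a whole epoch.

**Lemma A.1.** If an epoch has total loss matrix $B$ and its anchors have second moment $\rho$, then
$$\sum_{t\text{ in the epoch}}m_t\le\langle\rho,B\rangle-\frac{V_\rho(B)}{4D}+\frac14 .$$

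*Proof.* Fix $x$ and number the trials of the epoch by $i=1,\dots,D$. Put
$$\gamma_i:=\frac1{D+i},\qquad g_i:=(I-xx^\top)\bar L_ix,\qquad z_i:=g_1+\dots+g_i.$$
We have $\|g_i\|^2=V_{xx^\top}(\bar L_i)\le1/4$. In trial $i$, the vector $y=x-\gamma_iz_{i-1}$ has norm at least one because $z_{i-1}\perp x$. Thus
$$\begin{aligned}\frac{y^\top\bar L_iy}{\|y\|^2}&\le x^\top\bar L_ix-2\gamma_iz_{i-1}^\top g_i+\gamma_i^2\|z_{i-1}\|^2\\&=x^\top\bar L_ix+(\gamma_i+\gamma_i^2)\|z_{i-1}\|^2-\gamma_i\|z_i\|^2+\gamma_i\|g_i\|^2 .\end{aligned}$$
Since $\gamma_i+\gamma_i^2\le\gamma_{i-1}$, the sum over $i$ is at most $x^\top\bar Bx-\|z_D\|^2/(2D)+1/4$.

The two anchors in $x$ are independent, so
$$\mathbb E\|z_D\|^2=\langle\rho,B^2\rangle-\mathbb E(x^\top\bar Bx)^2=V_\rho(B)-\tfrac12\mathrm{Var}(a^\top Ba)\ge\tfrac12V_\rho(B).$$
The last step uses $(a^\top Ba)^2\le a^\top B^2a$. ∎

*Proof of Theorem 3.1.* All set-ups succeed except with probability $T\varepsilon\le\delta/2$. Assume that they do. Define
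$$H_k:=-\eta S_k,\qquad X_k:=H_k-H_{k-1},\qquad K_k:=K(H_{k-2}),$$
$$v_k:=V_{K_k}(X_k),\qquad v_k':=V_{K_k}(X_{k-1}).$$
Each $X_k$ has spread at most $c:=\eta D=1/32$.

For $k\le2$ we have $\rho=K_k$. For $k\ge3$ we have $D\le T$, and replacing $\rho$ by $K_k$ in Lemma A.1 changes its bound by at most $2\varepsilon D\le1/4$. Multiplying by $\eta$ and summing over epochs gives
$$\eta\sum_tm_t\le-\sum_k\langle K_k,X_k\rangle-8\sum_kv_k+\eta N/2.\tag{A.2}$$
Proposition 2.1(iii), with $H=H_{k-2}$, $X=X_{k-1}$ and $Y=X_k$, gives
$$\Phi(H_k)-\Phi(H_{k-1})\le\langle K_k,X_k\rangle+2v_k+2v_k'.\tag{A.3}$$

To control $v'_k$, apply the same proposition with the same $H$ and $X$, but with
$$Y:=\frac{(X_k-\langle K_k,X_k\rangle I)^2}{2c^2}.$$
Here $0\preceq Y\preceq I/2$, so $2V_{K_k}(Y)\le\langle K_k,Y\rangle$. We obtain
$$v'_{k+1}\le2c^2\langle K_{k+1},Y\rangle\le2c^2\big(2\langle K_k,Y\rangle+2v_k'\big)=2v_k+4c^2v_k'.$$
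Since $v_1'=0$, it follows that $\sum_kv_k'\le3\sum_kv_k$. Summing (A.3) now gives $\Phi(H_N)\le\sum_k\langle K_k,X_k\rangle+8\sum_kv_k$. By (A.2) and Proposition 2.1(i),
$$\eta\sum_tm_t\le-\Phi(H_N)+\eta N/2\le\eta L^*+\log(4d)+\eta N/2 .$$
The Azuma–Hoeffding inequality gives $\sum_t(\ell_t-m_t)\le\sqrt{T\Lambda_0/2}$ except with probability $e^{-\Lambda_0}\le\delta/2$. This proves the explicit regret bound. Its order follows from $\Lambda^8\Lambda_0\lesssim\Lambda_0^9+\log^9T\lesssim\Lambda_0^9+\sqrt T$.

Steps 1–3 and the running sums cost $O(d^2)$ per trial. Since $T\le D^2\Lambda$, we have $q\lesssim\Lambda\sqrt D$. By Proposition 2.2, preparing one epoch costs
$$O\big(d^2(q\Lambda+qD^{3/8}+D)\big)=O\big(d^2(\Lambda^2D^{1/2}+\Lambda D^{7/8}+D)\big)=O(d^2D),$$
because $D\ge\Lambda^8$. This bound holds in every run, and the work is spread over $D$ trials. ∎

### A.3 Proofs of Results in Section 4

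#### A.3.1 Proof of Theorem 4.1

Call $J=(r,r+2^j]\subseteq(0,m]$ *dyadic* if $2^j$ divides $r$. For such $J$ define
$$e(J,x):=\min_y\big\{y^\top G_Jy+(\mu_j-c_r)\|y-x\|^2\big\}.$$
We use two facts repeatedly. First, $\mu/3\le\mu_j-c_s\le\mu$ for all $j$ and $s$. Second, for symmetric $X$ with $\nu I+X\succ0$,
$$\min_y\{y^\top Xy+\nu\|y-x\|^2\}=x^\top\nu X(\nu I+X)^{-1}x=x^\top\big(X-X^2(\nu I+X)^{-1}\big)x.\tag{A.4}$$

**Lemma A.2.** Let $j=j(s)$. Then $\|R_s\|\le1+6\eta b_{J_s}$, and for all $x$ and $y$,
$$e(J_s,x)+(\mu_j-c_s)\|y-R_sx\|^2\le y^\top G_{J_s}y+\nu_s\|y-x\|^2.\tag{A.5}$$

*Proof.* Drop the subscript $s$ from $\nu,\kappa,Q,\pi,R$ and $J$. The spectrum of $Q$ lies in $[\kappa,\kappa+2^j]$, where the numerator of $\pi$ has magnitude at most one. We have $\kappa\ge1$ and $\mathsf T_n(1+z)\ge\frac12(1+\sqrt{2z})^n$ for $z\ge0$. So the denominator is at least $\frac12(1+2^{-j/2})^{n_j}\ge2^{j+2}$. With $\theta:=\mu_{j+1}-\mu_j=2^{-j-2}\mu<\kappa$, this yields
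$$\|\pi(Q)\|\le\theta/\mu\le\theta/\kappa .$$

Each eigenvalue of $R$ has the form $\alpha+\beta(1-\alpha)$, with $|\beta|\le1$ and $0<\alpha\le\nu/\kappa=1+b_J/\kappa$. Its magnitude is at most one if $\alpha\le1$, and at most $1+2b_J/\kappa$ otherwise. This proves the norm bound.

Let $f(y)$ be the right side of (A.5), and let $x^*=\nu Q^{-1}x$ be its minimizer. Since $Q\succeq\kappa I$, and the weight in the definition of $e(J,x)$ is $\nu-\theta$,
$$f(y)\ge f(x^*)+\kappa\|y-x^*\|^2\ge e(J,x)+\theta\|x-x^*\|^2+\kappa\|y-x^*\|^2 .$$
Also $Rx-x^*=\pi(Q)(x-x^*)$. Young's inequality therefore gives
$$(\kappa-\theta)\|y-Rx\|^2\le\kappa\|y-x^*\|^2+\frac{\kappa(\kappa-\theta)}\theta\|Rx-x^*\|^2\le\kappa\|y-x^*\|^2+\theta\|x-x^*\|^2 .$$
As $\kappa-\theta=\mu_j-c_s$, the last two displays prove (A.5). ∎

*Proof of Theorem 4.1.* The intervals attached to the factors of $M_s$ partition $(0,s]$. Hence $\|M_s\|^2\le e^{12\eta c_s}\le2$, which is the upper bound in (4.2).

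Fix a unit vector $a$. Define $E_0:=0$ and $E_s:=E_r+e(J_s,M_ra)$, where $r=s-2^{j(s)}$. We claim that for $s\ge1$ and all $y$,
$$E_s+(\mu_{j(s)}-c_s)\|y-M_sa\|^2\le y^\top G_{(0,s]}y+\mu\|y-a\|^2.\tag{A.6}$$
Apply (A.5) with $x=M_ra$. If $r=0$, the claim follows from $\nu_s\le\mu$. If $r>0$, then $j(r)\ge j(s)+1$, so $\nu_s\le\mu_{j(r)}-c_r$. The claim then follows from (A.6) at $r$.

Next we claim that every dyadic interval $J=(r,r+2^j]$ satisfies
$$\sum_{i\in J}e(\{i\},M_{i-1}a)\le e(J,M_ra).\tag{A.7}$$
This is an equality for $j=0$. Suppose $J$ has length $2^{j+1}$ and midpoint $s$. Its left half is $J_s$, and we call its right half $J'$. Add $y^\top G_{J'}y$ to both sides of (A.5), with $x=M_ra$, and minimize over $y$. The result is
$$e(J_s,M_ra)+e(J',M_sa)\le e(J,M_ra),$$
and (A.7) follows by induction.

By (A.4), $e(\{i\},x)\ge x^\top(G_i-3\eta G_i^2)x$. Combine this with (A.7), then with (A.6) and (A.4):
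$$\sum_{i=1}^ma^\top M_{i-1}^\top(G_i-3\eta G_i^2)M_{i-1}a\le E_m\le\mu\,a^\top\big(I-(I+\eta G)^{-1}\big)a .$$
Since $e^{-z}\le1/(1+z)$ for $z>-1$, this proves (4.1).

It remains to prove the lower bound in (4.2), which is trivial for $s=0$. From $G_J\succeq-b_JI$ and (A.4) we get $e(J,x)\ge-2b_J\|x\|^2$. Hence $E_s\ge-4c_s\ge-\mu/50$. Take $y=(I+\eta B_{(0,s]})^{-1}a$. Since matrix inversion reverses order,
$$\xi:=\eta\,y^\top B_{(0,s]}y+\|y-a\|^2=a^\top\big(I-(I+\eta B_{(0,s]})^{-1}\big)a\le a^\top\big(I-(I+\eta B)^{-1}\big)a\le a^\top(I-e^{-\eta B})a .$$
Because $G_{(0,s]}\preceq B_{(0,s]}$, inequality (A.6) gives $\|y-M_sa\|^2\le3\xi+3/50$. Also $\|y-a\|^2\le\xi$. Thus $\|M_sa-a\|^2\le8\xi+3/25$, and
$$\|M_sa\|^2\ge\tfrac12-\|M_sa-a\|^2\ge\tfrac38-8\xi.\qquad∎$$

#### A.3.2 Proof of Theorem 4.2(i)

*The law of a play.* The history before an attempt consists of the set-ups so far, all earlier attempts, and the pending matrix $L_t$. No decision depends on an unused anchor. So, given the history, attempt $s$ is accepted with probability $p_s=\langle\rho,M_{s-1}^\top M_{s-1}\rangle/2$. In particular $p_1=1/2$, and all trials are played almost surely.

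Suppose trial $t$ is played at attempt $s$. Let $\mathcal F_t$ contain the history before that attempt and the fact that it is accepted. Put
$$Z_t:=2p_s\in(0,2],\qquad W_t:=M_{s-1}\rho M_{s-1}^\top/Z_t,\qquad m_t:=\langle W_t,L_t\rangle .$$
These quantities are $\mathcal F_t$-measurable. Acceptance tilts the law of $a_s$ by $\|M_{s-1}a_s\|^2/Z_t$. Therefore $\mathbb E[w_tw_t^\top\mid\mathcal F_t]=W_t$ and $\mathbb E[\ell_t\mid\mathcal F_t]=m_t$.

*A good event.* Within an epoch, $\exp\{(1-e^{-1})\sum_{i\le s}p_i-A_s\}$ is a supermartingale. Let $\mathcal E$ be the event that, in each of the first $T$ epochs that occur, the set-up succeeds and
$$A_s>(1-e^{-1})\sum_{i\le s}p_i-2\Lambda\quad\text{for all }s.\tag{A.8}$$
Proposition 2.2 applies to every epoch, because $t-\lambda_{\min}(\sum_{r\le t}L_r)=\lambda_{\max}(\sum_{r\le t}(I-L_r))$ is nondecreasing in $t$. Together with Ville's inequality, it gives $\mathbb P(\mathcal E^c)\le2T\varepsilon\le\delta/(4T)$.

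On $\mathcal E$, consider one of these epochs that ends by rule (b). Let $S$ be its starting sum and $B$ its total loss matrix. By (A.8), some $p_i$ is less than $1/8$. Then (4.2) implies $\langle\rho,e^{-\eta B}\rangle<1-1/64$. Since $\varepsilon\le1/256$, Proposition 2.1(ii) gives
$$\Phi(-\eta(S+B))\le\Phi(-\eta S)-1/128.\tag{A.9}$$
In particular $B\ne0$, so the epoch contains a trial. Epochs that end in any other way also contain a trial. Hence there are at most $T$ epochs on $\mathcal E$.

*A pathwise bound.* On $\mathcal E$, consider any epoch. Let $c$ be the learner's loss in it, and put $G=B-cI$ and $K=K(-\eta S)$. By Proposition 2.1(ii), $\log z\le z-1$, and $\|e^{-\eta G}\|\le2$,
$$\Phi(-\eta(S+B))-\Phi(-\eta S)+\eta c\le\log\langle K,e^{-\eta G}\rangle\le\langle\rho,e^{-\eta G}\rangle-1+2\varepsilon .$$
Take the inner product of (4.1) with $\rho$. Rejected attempts contribute zero, so
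$$\langle\rho,e^{-\eta G}\rangle-1\le\eta\sum_{t\text{ in the epoch}}Z_t\Big(\ell_t-m_t+3\eta\big\langle W_t,(L_t-\ell_tI)^2\big\rangle\Big).$$
Sum over the epochs, and use Proposition 2.1(i) and $2\varepsilon T\le1$:
$$\eta\,\mathrm{Reg}\le\log(4d)+1+\eta\sum_tZ_t(\ell_t-m_t)+6\eta^2\sum_t\big\langle W_t,(L_t-\ell_tI)^2\big\rangle.\tag{A.10}$$

*Concentration.* Let $(\ell_t',m_t')$ denote either $(\ell_t,m_t)$ for all $t$, or $(1-\ell_t,1-m_t)$ for all $t$. In both cases,
$$\big\langle W_t,(L_t-\ell_tI)^2\big\rangle\le m_t'+\ell_t',\qquad\mathrm{Var}(\ell_t\mid\mathcal F_t)\le m'_t.$$
For martingale differences with $|\xi_t|\le1$, the inequality $e^z\le1+z+z^2$ and Markov's inequality show that $\sum_t\xi_t\le\sum_t\mathbb E[\xi_t^2\mid\mathcal F_t]+x$ except with probability $e^{-x}$. Apply this to $\eta Z_t(\ell_t-m_t)$ and to both versions of $(m_t'-\ell_t')/2$. Except with probability $3e^{-x}$, both versions satisfy
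$$\eta\sum_tZ_t(\ell_t-m_t)\le4\eta^2\sum_tm_t'+x,\qquad\sum_tm_t'\le2\sum_t\ell_t'+4x.$$
For $x\ge\Lambda_0$, substituting these into (A.10) gives $\eta\,\mathrm{Reg}\le3x+26\eta^2\sum_t\ell_t'$.

If $\mathrm{Reg}\ge0$, the smaller of the two sums $\sum_t\ell_t'$ is at most $\min\{L^*,T-L^*\}+\mathrm{Reg}$. Since $\eta\le1/400$, we conclude that for every $x\ge\Lambda_0$,
$$\mathbb P\Big(\mathcal E\cap\big\{\mathrm{Reg}>4x/\eta+28\eta\min\{L^*,T-L^*\}\big\}\Big)\le3e^{-x}.\tag{A.11}$$
Taking $x=\Lambda_0$ proves the first assertion. The second follows by integrating (A.11) over $x$ and using $\mathrm{Reg}\le T$ on $\mathcal E^c$. ∎

#### A.3.3 Proof of Theorem 4.2(ii)

*Number of epochs.* Take $x=\Lambda$ in (A.11). With probability at least $1-\delta/(2T)$, the event $\mathcal E$ holds and $\eta\sum_t\ell_t\lesssim\eta L^*+\Lambda$. At most $400\eta\sum_t\ell_t$ epochs end by rule (a). By Proposition 2.1, the potential never increases and falls by at most $\eta L^*+\log(4d)$ in total. By (A.9), at most $128(\eta L^*+\log(4d))$ epochs end by rule (b). Hence $N\lesssim\eta L^*+\Lambda$.

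*Implementation.* Let $h$ be the least power of two with $h\ge d$. We keep an array of vectors $y_i$, beginning with $y_1=a_1$. If the epoch continues after attempt $s$, we proceed according to $j=j(s)$.

- If $2^j<h$, replace $y_i$ by $R_sy_i$ for $s<i\le s+2^j$. When $s=2^j$, first fill these entries with a new batch of anchors.
- If $2^j\ge h$, form the matrices $R_s$ and $M_s=R_sM_{s-2^j}$. The second factor is $I$ or was formed earlier. Then draw $h$ anchors and set $y_i=M_sa_i$ for $s<i\le s+h$.

After this step, $y_i=M_sa_i$ for $s<i\le s+\min\{2^j,h\}$. This is immediate in the second case and when $s=2^j$. Otherwise let $r=s-2^j$. By induction, these entries equaled $M_ra_i$ after step $r$. The steps strictly between $r$ and $s$ touch only indices up to $s$, so the assertion follows. Thus each attempt receives the correct vector.

*Cost.* Consider an epoch with $m$ attempts. Each $B_{J_s}$ is a difference of two stored prefix sums. At most $m2^{-j}$ indices have level $j$. By (2.1), the correction at each of them costs $O(n_jd^22^{3j/8})$ in both cases above. The corrections therefore cost
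$$O\Big(d^2m\sum_{j\ge0}(j+3)2^{-j/8}\Big)=O(d^2m).$$
The anchor batches double in size up to $\min\{m,h\}$. Once $s$ reaches $h$, we use the second option in Proposition 2.2(ii). Including the set-up, the epoch costs $O(d^2(m+q\Lambda+qm^{3/8}))$.

If epoch $k$ contains $T_k$ trials, rule (b) gives $m\lesssim T_k+\Lambda$. By concavity, $\sum_kT_k^{3/8}\le N^{5/8}T^{3/8}$. Summing over epochs proves (4.3). ∎

#### A.3.4 Proofs of Corollaries 4.1 and 4.2

We show that the stated cost bounds hold on the event of Theorem 4.2(ii). The cap on operations then alters the run with probability at most $\delta/(2T)$. This adds at most $\delta/2$ to the failure probability and at most $1/2$ to the expected regret. The regret bounds follow by substituting $\eta$ into Theorem 4.2(i).

For Corollary 4.1, put $U:=T+\Lambda$. Since $\eta^2\widehat L\le\Lambda$, we have $\eta N\lesssim\Lambda$ and $N\lesssim\sqrt{U\Lambda}\le U$. Hence $q\sqrt N\lesssim\Lambda\sqrt N+\sqrt{\eta NT\Lambda}\lesssim\Lambda\sqrt U$. By Young's inequality,
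$$q\Lambda N+qN^{5/8}T^{3/8}\lesssim U^{3/4}\Lambda^{9/4}+U^{15/16}\Lambda^{17/16}\lesssim U+\Lambda^{17}\lesssim T+\Lambda_0^{17}.$$

For Corollary 4.2, note that $\Lambda\ge\log16$, so $\eta\le1/400$. We have $N\lesssim\eta T+\Lambda$. The inequality $\eta^2\Delta\le\Lambda$ gives $q\sqrt\eta\lesssim\Lambda$ and $q\lesssim\Lambda T^{1/4}$. Using $\eta\le\Lambda^{-8}$,
$$q\Lambda N+qN^{5/8}T^{3/8}\lesssim\big(\Lambda^2\eta^{1/2}+\Lambda\eta^{1/8}\big)T+\Lambda^3T^{1/4}+\Lambda^{13/8}T^{5/8}\lesssim T+\Lambda_0^5.\qquad∎$$

## References

Allen-Zhu, Z. and Li, Y. (2017). Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*.

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1.

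Bhatia, R. (1997). *Matrix Analysis*. Springer.

Buzaglo, G., Garber, D., Hazan, E. and Shamir, O. (2026). Nearly optimal online PCA with linear memory. arXiv:2612.21107.

Carmon, Y., Duchi, J. C., Sidford, A. and Tian, K. (2019). A rank-1 sketch for matrix multiplicative weights. *COLT*.

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3.

Garber, D., Hazan, E. and Ma, T. (2015). Online learning of eigenvectors. *ICML*.

Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association*, 113.

Hazan, E., Kale, S. and Warmuth, M. K. (2010). On-line variance minimization in $O(n^2)$ per trial? *COLT*, 314–315.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13.

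Kulis, B. and Bartlett, P. L. (2010). Implicit online learning. *ICML*.

Le Gall, F. (2014). Powers of tensors and fast matrix multiplication. *ISSAC*.

Marden, J. I. (1999). Some robust estimates of principal components. *Statistics & Probability Letters*, 43.

Peng, R. and Vempala, S. (2021). Solving sparse linear systems faster than matrix multiplication. *SODA*.

Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NIPS*.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Tsuda, K., Rätsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6.

Warmuth, M. K. and Kuzmin, D. (2006). Online variance minimization. *COLT*.
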